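# On the Price of Unknown Energy in Multichannel Signal Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of unknown energy may appear in one of many channels with Gaussian noise. The channel is drawn from a known prior with entropy $H$ and varentropy $V$. We ask how much power must be lost relative to the Neyman–Pearson test that is told the energy. We prove that the flat-prior Bayes test of Burnaev and Golubev loses at most $C_\alpha(1+V)H^{-3/2}$, for every prior and every energy. Under a uniform integrability condition we then find the smallest possible maximal loss, with the exact constant. If $V=o(H)$, it is equivalent to $[(1-\alpha)V+D_\alpha]/(4e\sqrt\pi H^{3/2})$ with an explicit $D_\alpha>0$, and the Bayes test attains it. If $V\asymp H$, it is given by a capacity-type formula, and the Bayes test is in general no longer optimal.

## 1. Introduction

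Suppose that we observe
$$Y_k=S_k+\sigma\xi_k$$
in finitely or countably many channels. The $\xi_k$ are independent standard Gaussian variables, and $\sigma$ is known, so we set $\sigma=1$. The hypothesis $\mathrm H_0\colon S=0$ is tested against the alternative $\mathrm H_1$ that exactly one $S_k$ is nonzero. Under $\mathrm H_1$, channel $k$ is active with a known probability $\bar\pi_k>0$, and the signal in it equals $s$ or $-s$ with equal probabilities. The energy $s^2$ is unknown.

Fix $\alpha\in(0,1)$. All tests below may be randomized and have false alarm probability at most $\alpha$. Denote by $\beta_\phi(s)$ the miss probability of a test $\phi$, averaged over the channel and the sign.

If $s$ were known, the best test would reject $\mathrm H_0$ for large values of $\sum_k\bar\pi_k\cosh(sY_k)$. Burnaev and Golubev [1] remove the dependence on $s$ by putting a flat prior on the amplitude. This gives the *Bayes test*
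$$\phi^\circ(Y)=\mathbf 1\Bigl\{\sum_k\bar\pi_k\exp(Y_k^2/2)\ge t^\circ_\alpha(\bar\pi)\Bigr\},$$
whose threshold makes the false alarm probability equal to $\alpha$. They find the limit law of this statistic. They also bound from below the miss probabilities of $\phi^\circ$ and of the MAP test $\phi^*$, in which the sum is replaced by a maximum.

The flat prior is only a convention, so two questions remain. How much does ignorance of the energy cost? Is the flat prior the best way to deal with it? To make them precise, define the *power loss* of a test and the *price of unknown energy* by
$$\rho_\phi(s)=\beta_\phi(s)-\min_{\phi'}\beta_{\phi'}(s),\qquad \mathcal R=\inf_\phi\,\sup_{s\ge0}\rho_\phi(s).$$
A test attaining $\mathcal R$ is *most stringent* in the sense of Wald [2, Section 8.6]. Our aim is to find $\mathcal R$ and $\rho_{\phi^\circ}$. The answers involve the entropy and the varentropy [3] of the prior:
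$$H=\sum_k\bar\pi_k\log\frac1{\bar\pi_k},\qquad V=\sum_k\bar\pi_k\ell_k^2,\qquad\text{where}\quad \ell_k=\log\frac1{\bar\pi_k}-H .$$

Stable laws entered multichannel detection with Dobrushin's work on Rayleigh channels [4]. Burnashev and Begmatov [5] treated $n$ equiprobable Gaussian channels with known energy. In that setting both the optimal test and the maximum test have miss probability $(1-\alpha)\mathbf P\{\xi_1\le\sqrt{2\log n}-s\}+o(1)$; see the monograph [6]. Hence $\mathcal R\to0$, but this approximation gives neither a rate nor a way to choose between tests. Later work on sparse detection concerns detection boundaries [7], error exponents [8] and separation rates [9], none of which resolves the loss studied here. We know of no earlier rate or lower bound for $\mathcal R$, even for equiprobable channels.

For regular parametric families, the power loss of efficient tests is a classical subject, tied to Efron's curvature [10]. Its leading term is one half of a density times a conditional variance; see Bickel, Chibisov and van Zwet [11] and Bening [12]. We borrow this principle. That theory rests on local asymptotic normality, however, whereas here the limit law is stable with infinite mean and the alternatives are not contiguous to $\mathrm H_0$. We handle this by exponential tilting, which bounds the loss by a Kullback–Leibler divergence between two product measures.

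Section 2 describes the power loss of the Bayes test, and Section 3 compares it with all other tests. The proofs are collected in the Appendix.

## 2. Bayes test

The first result is nonasymptotic and needs no regularity of the prior.

**Theorem 1.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that for every prior with $0<H<\infty$*
$$\sup_{s\ge0}\rho_{\phi^\circ}(s)\le C_\alpha\,\frac{1+V}{H^{3/2}}.$$

For $n$ equiprobable channels, the Bayes test is therefore most powerful up to $O(\log^{-3/2}n)$ at all energies simultaneously.

To find the loss exactly, consider a sequence of priors with $H\to\infty$. Its index $n$ is usually omitted. Let $p$ be the standard Gaussian density, and define $b>0$ by
$$\sqrt{\pi/2}\;b\,e^{b^2/2}=e^H,\tag{1}$$
so that $b\sim\sqrt{2H}$. We assume that
$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac1{1+V}\sum_k\bar\pi_k\ell_k^2\,\mathbf 1\{\ell_k^2>K(1+V)\}=0.\tag{2}$$

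The limit variable found in [1] is
$$\zeta^\circ=\sum_{k\ge1}\Bigl[\frac1{e_1+\dots+e_k}-\frac1k\Bigr]+\gamma,$$
where the $e_i$ are independent standard exponential variables and $\gamma$ is Euler's constant. Its law is stable with index 1, so it has a smooth, everywhere positive density $f$ [13]. Define $t^\circ_\alpha$ by $\mathbf P\{\zeta^\circ\ge t_\alpha^\circ\}=\alpha$, and put
$$D_\alpha=\frac{\pi^2}6(1-\alpha)+\frac14\Bigl[\mathbf E(t^\circ_\alpha-\zeta^\circ)_+^2-\mathbf E(t^\circ_\alpha-\zeta^\circ)_+-\frac{(1-\alpha)^2}{f(t^\circ_\alpha)}\Bigr],$$
$$J=(1-\alpha)V+D_\alpha .$$

**Theorem 2.** *We have $D_\alpha>0$. If $H\to\infty$, $V=o(H)$ and (2) holds, then, uniformly in $x\ge-b$,*
$$\rho_{\phi^\circ}(b+x)=\frac{J}{2b^3}\bigl[x^2p(x)+o(1)\bigr].$$

Thus the entropy locates the critical amplitude $b$, and the varentropy enters the size of the loss around it. The loss is largest near the two amplitudes $b\pm\sqrt2$.

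The priors of [1] have the form $\bar\pi_k\propto\bar\pi(k/n)$, where $\bar\pi(\cdot)$ is a bounded density on $\mathbb R^+$. Suppose that it is piecewise continuous and eventually nonincreasing, and that $\int\bar\pi\log^2\bar\pi<\infty$. Convergence of Riemann sums then gives (2), together with
$$H=\log n+O(1),\qquad V\to\int\bar\pi\log^2\bar\pi-\Bigl(\int\bar\pi\log\bar\pi\Bigr)^2 .$$
So Theorem 2 applies to these priors.

**Remark.** Such a small loss does not follow from first-order optimality. Under the conditions of Theorem 2, $b\rho_{\phi^*}(b+x)$ has a positive limit for each fixed $x$ (see the end of the Appendix). For bounded $V$, the maximal loss of the MAP test therefore exceeds that of the Bayes test by a factor of order at least $H$.

## 3. Most stringent test

For an arbitrary test, put
$$\tilde\rho_\phi(x)=\frac{2b^3}{Jp(x)}\,\rho_\phi(b+x).$$
Theorem 2 gives $\tilde\rho_{\phi^\circ}(x)\to x^2$. The next theorem shows that a gain at one energy must be paid for at another.

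**Theorem 3.** *Under the conditions of Theorem 2, every sequence of tests satisfies*
$$\liminf_{n\to\infty}\Bigl[\sqrt{\tilde\rho_\phi(x_1)}+\sqrt{\tilde\rho_\phi(x_2)}\Bigr]\ge|x_1-x_2|\qquad\text{for all }x_1,x_2\in\mathbb R.\tag{3}$$
*The Bayes test is asymptotically most stringent:*
$$\mathcal R\sim\sup_{s\ge0}\rho_{\phi^\circ}(s)\sim\frac{(1-\alpha)V+D_\alpha}{4e\sqrt\pi\,H^{3/2}}.\tag{4}$$
*Moreover, if $\sup_s\rho_\phi(s)\sim\mathcal R$, then $\liminf\tilde\rho_\phi(x)\ge x^2$ for every $x$.*

The last assertion says that no other asymptotically most stringent test improves on $\phi^\circ$ at any $x$.

The condition $V=o(H)$ cannot be dropped. Suppose now that $V\asymp H$ and that the law of $\ell_k/b$ under $\bar\pi$ converges weakly to a measure $\mu$. For example, let the channels be labelled by words of length $n$ from a nonuniform memoryless source on a finite alphabet, with entropy $H_1$ and varentropy $V_1$ per letter. Then (2) holds, and $\mu$ is centered Gaussian with variance $V_1/(2H_1)$.

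Let $\mathcal M$ be the set of continuous functions $m$ on $\mathbb R$ that are bounded away from $0$ and $\infty$ and satisfy $\int m\,d\mu=1$. Let $\phi_m$ be the Bayes test with $\bar\pi_k$ replaced by $m(\ell_k/b)\bar\pi_k$, again calibrated to level $\alpha$. Put
$$\psi_x(u)=p(u-x),\qquad \operatorname{Ent}(\psi)=\int\psi\log\frac{\psi}{\int\psi\,d\mu}\,d\mu,$$
$$\mathcal K(x,m)=\operatorname{Ent}(\psi_x)-\int\psi_x\log m\,d\mu,\qquad \mathcal C(\mu)=\inf_{m\in\mathcal M}\,\sup_{x\in\mathbb R}\mathcal K(x,m).$$

**Theorem 4.** *Let $H\to\infty$ and $V=O(H)$, let (2) hold, and let the law of $\ell_k/b$ converge weakly to a nondegenerate $\mu$. Then for every $m\in\mathcal M$, uniformly in $x\ge-b$,*
$$b\,\rho_{\phi_m}(b+x)=(1-\alpha)\mathcal K(x,m)+o(1).\tag{5}$$
*Furthermore, $\mathcal C(\mu)>0$ and*
$$\mathcal R\sim\frac{(1-\alpha)\,\mathcal C(\mu)}{\sqrt{2H}}.$$
*If the support of $\mu$ is infinite, then $\mathcal C(\mu)<\max_x\mathcal K(x,1)$, so the Bayes test is not asymptotically most stringent.*

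The duality used to identify $\mathcal C(\mu)$ is a weighted form of the redundancy–capacity theorem of universal coding; see [14].

Under (2), Theorems 3 and 4 cover the whole range $V=O(H)$, after passing to subsequences. Throughout this range no test can improve the order of the bound in Theorem 1. For $V\gg H$ we have only that upper bound.

## Appendix

Below, $\mathbf P$ and $\mathbf E$ refer to $\mathrm H_0$, and $\mathbf E[\,\cdot\,;A]$ is the expectation over an event $A$. Put $R_k=|Y_k|$ and $p_s(r)=p(r-s)+p(r+s)$. By (1),
$$X_k:=\frac{b\bar\pi_k}{p_0(R_k)}=e^{y_k(R_k)},\qquad\text{where}\quad y_k(r)=\frac{r^2-b^2}2-\ell_k .$$
Since $R_k$ has density $p_0$,
$$\mathbf EF(R_k)=b\bar\pi_k\int_0^\infty F(r)e^{-y_k(r)}dr,\qquad dy_k=r\,dr,\qquad r-b=\frac{2(y_k+\ell_k)}{r+b}.\tag{6}$$
Splitting the integral at $r=1$, or at $r=b/2$, gives
$$\int_0^\infty e^{-|y_k(r)|/2}dr\le\begin{cases}5&\text{for all }k,\\ C/b&\text{if }\ell_k\ge-b^2/4.\end{cases}\tag{7}$$
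Also $\mathbf E[X_k;X_k\le1]\le b\bar\pi_k(b^2+2|\ell_k|)^{1/2}$ and $\mathbf P\{X_k>1\}\le5b\bar\pi_k$. Hence $\sum X_k$ is finite almost surely whenever $H<\infty$.

Take weights $m_k\in[1/\bar m,\bar m]$, and put $U_k=m_kX_k$ and $Z=\sum U_k$. Let $\mathbf P\{Z\le t\}=1-\alpha$, and let $\phi_m$ be the test accepting $\mathrm H_0$ when $Z\le t$. For $m_k\equiv1$ this is $\phi^\circ$.

In Lemmas 1–3 and the estimates around them, the positive constants $C,c,b_0$ depend only on $\alpha$ and $\bar m$. We assume that
$$b\ge b_0,\qquad V\le b^3/4.$$
Otherwise Theorem 1 is trivial, and in the other theorems these inequalities hold for large $n$.

Either $\bar\pi_k\le e^{-H/2}$, or $\ell_k<-H/2$ and then $\bar\pi_k\le4V/H^2$. Thus $\max_k b\bar\pi_k\le C$, and this maximum tends to zero if $H\to\infty$ and $V=O(H)$. In particular, $\mathbf Ee^{-U_k}\ge c$. The channels with $\ell_k<-b^2/4$ have prior mass at most $16V/b^4$, so (6) and (7) yield
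$$\sum_k\mathbf E\min(X_k^2,X_k^{1/2})\le C.$$

Write
$$Z-\sum_k\mathbf E[U_k;X_k\le1]=Z^{\rm d}+Z^{\rm r},\qquad Z^{\rm r}=\sum_kU_k\mathbf 1\{X_k>1\}.\tag{8}$$
The preceding bound shows that $\mathbf E(Z^{\rm d})^2$, $\mathbf Ee^{-2Z^{\rm d}}$ and $\mathbf E(Z^{\rm r})^{1/2}$ are at most $C$. Hence the upper $\alpha$-quantile of (8) is bounded, and
$$\mathbf Ee^{2(t-Z)}\le C.\tag{9}$$

Define the tilted measure $\mathbf Q$ by
$$d\mathbf Q=\Lambda^{-1}e^{t-Z}d\mathbf P,\qquad\Lambda=\mathbf Ee^{t-Z}\le C.$$
The channels remain independent under $\mathbf Q$. The $k$th marginal has density $e^{-U_k}/\mathbf Ee^{-U_k}$, which lies between $e^{-U_k}$ and $Ce^{-U_k}$.

**Lemma 1.** *Let $I$ be a set of channels of prior mass at least $1/4$ on which $|\ell_k|\le b^{3/2}$, and let $1\le|\tau|\le b^2$. Suppose that $\theta_k=\theta_k(R_k)$ satisfies $|\theta_k|\le1/8$ on the events $A_k=\{R_k\le1\}$ and $B_k=\{1\le|\tau|U_k\le2\}$. Then*
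$$\prod_{k\in I}\bigl|\mathbf E_{\mathbf Q}e^{i(\tau U_k+\theta_k)}\bigr|\le e^{-c|\tau|}.$$

*Proof.* On $A_k$ we have $X_k\le e^{-b^2/3}$, so $|\tau|U_k\le1/8$ and $\mathbf Q(A_k)\ge c$. On $B_k$ we have $b/2\le R_k\le2b$, so $\mathbf Q(B_k)\ge c\bar\pi_k|\tau|$ by (6).

Let $\Theta,\Theta'$ be independent copies of $\tau U_k+\theta_k$. If one comes from $A_k$ and the other from $B_k$, then $5/8\le|\Theta-\Theta'|\le19/8$. Therefore
$$|\mathbf E_{\mathbf Q}e^{i\Theta}|^2=\mathbf E_{\mathbf Q}\cos(\Theta-\Theta')\le1-c\bar\pi_k|\tau|.$$
Multiplying over $k\in I$ completes the proof. ∎

The channels with $|\ell_k|\le b^{3/2}$ have mass at least $3/4$. Partition all channels into two groups, each containing such channels of mass at least $1/4$, and write $Z=Z_1+Z_2$ accordingly. Esseen's inequality [15, Chapter III] states that, for any random variable $T$,
$$\sup_z\Pr\{|T-z|\le h\}\le Ch\int_{|\tau|\le1/h}|\mathbf Ee^{i\tau T}|\,d\tau .$$
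Together with Lemma 1, it gives
$$\sup_z\mathbf Q\{|Z_j-z|\le h\}\le C(h+b^{-2}),\qquad h\ge0,\quad j=1,2.\tag{10}$$

We now express the power loss in these terms. For a finite sum $g=\sum_jc_jp_{s_j}$ with $c_j\ge0$, put
$$Z_g=\sum_kX_kg(R_k),\qquad\Delta(g)=\mathbf E[Z_g;Z\le t]-\min_\phi\mathbf E(1-\phi)Z_g .$$
The likelihood ratio at amplitude $s$ is $Z_{p_s}/b$, so $\mathbf E(1-\phi)Z_g=b\sum_jc_j\beta_\phi(s_j)$. Consequently, for every test $\phi$,
$$b\rho_{\phi_m}(s)=\Delta(p_s),\qquad b\sum_jc_j\rho_\phi(s_j)\ge\sum_j\Delta(c_jp_{s_j})-\Delta(g).\tag{11}$$

Put
$$d_k=X_kg(R_k)-U_k,\qquad W=\sum_k\bigl(d_k+\log\mathbf E_{\mathbf Q}e^{-d_k}\bigr)=Z_g-Z+\log\frac{\mathbf Ee^{-Z_g}}{\mathbf Ee^{-Z}},$$
and split $W=W_1+W_2$ over the two groups. By the Neyman–Pearson lemma,
$$\min_\phi\mathbf E(1-\phi)Z_g=\max_u\,[(1-\alpha)u-\mathbf E(u-Z_g)_+].$$
Hence
$$\Delta(g)=\min_u\mathbf E\bigl[(Z_g-u)_+\mathbf 1\{Z\le t\}+(Z_g-u)_-\mathbf 1\{Z>t\}\bigr]=\min_h\mathbf E\mathcal L(Z-t,W-h),\tag{12}$$
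where $\mathcal L(z,w)=(z+w)_+\mathbf 1\{z\le0\}+(z+w)_-\mathbf 1\{z>0\}$.

Let $\chi(w)=e^{-w}-1+w$, and note that $\chi(w)\ge c\min(w^2,|w|)$. Since $\mathbf E_{\mathbf Q}e^{-W_j}=1$ and $\log z\le z-1$,
$$\mathbf E_{\mathbf Q}\chi(W_1)+\mathbf E_{\mathbf Q}\chi(W_2)=\mathbf E_{\mathbf Q}\chi(W)=\mathbf E_{\mathbf Q}W\le\mathcal E:=\sum_k\mathbf E_{\mathbf Q}\chi(d_k).\tag{13}$$
Here $\mathbf E_{\mathbf Q}W$ is the Kullback–Leibler divergence between the tilts of $\mathbf P$ by $e^{-Z}$ and by $e^{-Z_g}$.

**Lemma 2.** *If $|h|\le h_0\le1$, then*
$$\mathbf E\bigl[\mathcal L(Z-t,W-h);|W|\ge2h_0\bigr]\le C\sum_{j=1}^2\mathbf E_{\mathbf Q}\bigl[\chi(W_j);|W_j|\ge h_0\bigr]+Cb^{-4}.$$
*In particular, $\Delta(g)\le C(\mathcal E+b^{-4})$.*

*Proof.* We have $d\mathbf P=\Lambda e^{Z-t}d\mathbf Q$ and
$$e^z\mathcal L(z,w)\le\max(w,e^{-w}-1)\,\mathbf 1\{|z|\le|w|\}.$$
Apply this with $z=Z-t$ and $w=W-h$. By symmetry it suffices to consider the event $|W_1|\ge|W_2|$, $|W|\ge2h_0$. On it, $|W_1|\ge h_0$ and $|w|\le3|W_1|$. Condition on the first group.

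If $|W_1|\le1$, the right-hand side is at most $C|W_1|\mathbf 1\{|Z-t|\le3|W_1|\}$. By (10), the conditional $\mathbf Q$-mean of this bound is at most
$$C|W_1|(|W_1|+b^{-2})\le C(\chi(W_1)+b^{-4}).$$

If $|W_1|>1$, the right-hand side is at most $3|W_1|+e^{1-W_1-W_2}$. Its conditional mean is $3|W_1|+e^{1-W_1}\le C\chi(W_1)$.

The last assertion follows from (12) and (13) with $h=h_0=0$. ∎

**Lemma 3.** *Let $s=b+x\ge0$, $\nu=p(x)+b^{-3}$ and $g=p_s/\nu$. Put $\delta_k=2+2|\ell_k|/b$ and*
$$\mathcal F_k(K)=\frac{\nu}{b\bar\pi_k}\mathbf E_{\mathbf Q}\bigl[\chi(d_k);|\log X_k|\ge K\bigr],\qquad K\ge0 .$$
*Then:*

(a) $\mathcal F_k(0)\le Cb^{-1}\delta_k^2\exp\{-(|x|-\delta_k)_+^2/4\}+Cb^{-4}$ *if* $|\ell_k|\le b^{3/2}$;

(b) $\mathcal F_k(0)\le Cb^{-3}\ell_k^2$ *if* $|\ell_k|\ge b$;

(c) $\mathcal F_k(K)\le Cb^{-3}(1+\ell_k^2)e^{-x^2/4-K/2}+Cb^{-4}$ *if* $|\ell_k|\le b$ *and* $m_k=1$.

*Proof.* Write $y=y_k(r)$, $X=e^y$, $m=m_k$ and $g=g(r)$. By (6), $\mathcal F_k(K)\le C\nu\int_{|y|\ge K}F\,dr$, where
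$$F=X^{-1}e^{-mX}\chi\bigl((g-m)X\bigr)=\int_m^g(e^{-mX}-e^{-qX})\,dq .$$
If $g\ge m$, then $F\le(g-m)e^{-mX}\min\{1,(g-m)X\}$. If $g\le m$, then $F\le\min\{(g-m)^2Xe^{-gX},X^{-1}\}$. Treating $g<m/2$ and $g\ge m/2$ separately, we obtain in all cases
$$F\le C(g-m)^2e^{-|y|},\tag{14}$$
$$F\le Ce^{-|y|}+Cg^{1+\theta}e^{-\theta|y|},\qquad0\le\theta\le1.\tag{15}$$

Since $g\le b^3$, (14) and (7) show that the region $|y|>b$ contributes at most $Cb^6e^{-b/2}\le Cb^{-4}$. If $|y|\le b$ and $|\ell_k|\le b^{3/2}$, then $r\ge b/2$, so $dr\le2\,dy/b$. In this region $\delta=r-b$ satisfies $|\delta|\le2|y+\ell_k|/b\le\delta_k$.

(a) We have $\nu g\le2p(x-\delta)$, and hence $g\le2\exp\{\delta(x-\delta)+\delta^2/2\}$. With $\theta=\delta_k^{-2}$ this gives
$$\nu g^{1+\theta}\le Cp(x-\delta)e^{|x-\delta|}\le C\exp\{-(|x|-\delta_k)_+^2/4\}.$$
Now integrate (15), using $\int e^{-\theta|y|}dy=2\delta_k^2$.

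(b) For $|\ell_k|\le b^{3/2}$ this follows from (a). For larger $|\ell_k|$, use (15) with $\theta=0$, the bound (7), and $\int_0^\infty p_s\,dr=1$. They give $\mathcal F_k(0)\le C\le Cb^{-3}\ell_k^2$.

(c) Here $|\delta|\le4$ and $p(r+s)\le b^{-3}$, so
$$|p_s(r)-\nu|\le|\delta|(|x|+4)e^{4|x|}p(x)+2b^{-3}.$$
Therefore $\nu(g-1)^2\le Cb^{-2}(y+\ell_k)^2e^{-x^2/4}+Cb^{-3}$. Now integrate (14). ∎

**Proof of Theorem 1.** The function $\Delta$ is positively homogeneous, so (11) and Lemma 2 give
$$\rho_{\phi_m}(b+x)\le C\sum_k\bar\pi_k\mathcal F_k(0)+Cb^{-5}.\tag{16}$$
For $m_k\equiv1$, parts (b) and (c) of Lemma 3 yield
$$\rho_{\phi^\circ}(b+x)\le\frac C{b^3}\Bigl[(1+V)e^{-x^2/4}+\sum_k\bar\pi_k\ell_k^2\mathbf 1\{|\ell_k|>b\}+\frac1b\Bigr].\tag{17}$$
Since $b^2\asymp H$, the theorem follows. ∎

For the exact asymptotics we need a Poisson limit. Given a probability measure $\mu$, let $\{(z_i,u_i)\}$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $z^{-2}dz\,\mu(du)$. For bounded $\psi\ge0$, put
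$$\zeta[\psi]=\lim_{h\downarrow0}\Bigl[\sum_iz_i\psi(u_i)\mathbf 1\{z_i>h\}-\log\frac1h\int\psi\,d\mu\Bigr].$$
Taking $z_i=(e_1+\dots+e_i)^{-1}$ shows that $\zeta[1]=\zeta^\circ$. Campbell's formula and the identity $\int_0^\infty(\mathbf 1\{z\le1\}-e^{-qz})z^{-1}dz=\log q+\gamma$ give
$$\mathbf Ee^{-\zeta[\psi]}=\exp\int\psi\,(\log\psi+\gamma-1)\,d\mu .\tag{18}$$
This is a form of the stability property in [1, Theorem 4].

**Lemma 4.** *Let $H\to\infty$, $1\le v=O(b)$ and $V=O(v^2)$. Suppose that the law of $u_k=\ell_k/v$ under $\bar\pi$ converges weakly to $\mu$. Then the point process $\{(X_k,u_k)\}$ converges in law to $\{(z_i,u_i)\}$.*

*Put $\Gamma_k=\{|\log X_k|\le K,\ |u_k|\le K\}$. Let $g_k=g_k(R_k)\ge0$ be uniformly bounded, and suppose that for each $K$ we have $g_k=\psi(u_k)+o(1)$ uniformly on $\Gamma_k$, where $\psi$ is bounded and continuous. Then*
$$\sum_k\bigl(X_kg_k-\mathbf E[X_kg_k;X_k\le1]\bigr)\Rightarrow\zeta[\psi],$$
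*jointly for finitely many such sums and jointly with the point process.*

*Proof.* On $\Gamma_k$ we have $R_k/b\to1$ uniformly. By (6), the mean measures converge vaguely to $z^{-2}dz\,\mu(du)$. The points are independent and individually negligible, so the Poisson limit theorem applies. For $K$ with $\mu\{\pm K\}=0$, it also gives convergence of the sums restricted to $\Gamma_k$. By (6) and (7),
$$\sum_k\mathbf E[\min(X_k^2,1);\Gamma_k^c]\le C\bigl(e^{-K/2}+K^{-2}+V/b^3\bigr).$$
Chebyshev's inequality for the terms with $X_k\le1$ and a union bound for the others show that the remainder is negligible as $n\to\infty$ and then $K\to\infty$. ∎

**Lemma 5.** *We have $D_\alpha>0$. Assume the conditions of Theorem 2 and let $m_k\equiv1$. Let $x_1,x_2$ be bounded sequences, let $\nu_j=p(x_j)+b^{-3}$, and let $\lambda_1,\lambda_2\ge0$ sum to one. Put*
$$g=\sum_j\lambda_jp_{b+x_j}/\nu_j,\qquad\kappa=\lambda_1x_1+\lambda_2x_2.$$
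*Then*
$$\Delta(g)=\frac J{2b^2}\bigl(\kappa^2+o(1)\bigr).$$

*Proof.* Put $v=\sqrt{1+V}$ and $\varepsilon=v/b$, so that $b^{-1}\le\varepsilon\to0$. Passing to a subsequence, assume that $\kappa$ converges (we keep the same letter for its limit), that $1/v\to a\in[0,1]$, and that the law of $u_k=\ell_k/v$ converges to some $\mu$. By (2), $\mu$ has mean $0$ and variance $1-a^2$. Put
$$\omega(z,u)=z(a\log z+u).$$

*Step 1: weak limit and uniform integrability.* By Lemma 4, $Z-t\Rightarrow\zeta^\circ-t_\alpha^\circ$. By (9), the joint convergence in Lemma 4 carries over to $\mathbf Q$. The limit measure $\mathbf Q_\infty$ has density proportional to $e^{-\zeta^\circ}$, and under it the Poisson intensity is $e^{-z}z^{-2}dz\,\mu(du)$. Let $\eta$ be the $\mathbf Q_\infty$-compensated sum of the $\omega(z_i,u_i)$, which converges in $L^2(\mathbf Q_\infty)$.

On $\Gamma_k$, (6) gives $R_k-b=\varepsilon(a\log X_k+u_k+o(1))$. Also $g(R_k)-1=\kappa(R_k-b)+o(\varepsilon)$. Hence, uniformly on $\Gamma_k$,
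$$d_k/\varepsilon=\kappa\,\omega(X_k,u_k)+o(1).$$
Put $\mathcal E_K=\sum_k\mathbf E_{\mathbf Q}[\chi(d_k);\Gamma_k^c]$. The $\nu_j$ are bounded away from zero and $\chi$ is convex. So parts (b) and (c) of Lemma 3, together with (2), give
$$\lim_{K\to\infty}\limsup_{n\to\infty}\varepsilon^{-2}\mathcal E_K=0 .$$
It follows that
$$\frac{\mathcal E}{\varepsilon^2}\to\frac{\kappa^2}2\iint\omega^2e^{-z}z^{-2}dz\,\mu(du)=\frac{\kappa^2}2\mathbf E_{\mathbf Q_\infty}\eta^2 .\tag{19}$$

The $\mathbf Q$-centered sum of the $d_k\mathbf 1_{\Gamma_k^c}$ has $L^1(\mathbf Q)$-norm at most $C(\sqrt{\mathcal E_K}+\mathcal E_K)$, as one sees by splitting at $|d_k|=1$. Moreover, $\mathbf E_{\mathbf Q}W=O(\varepsilon^2)$ by (13). Therefore, under $\mathbf Q$,
$$(Z-t,\ W/\varepsilon)\Rightarrow(\zeta^\circ-t^\circ_\alpha,\ \kappa\eta).\tag{20}$$

In particular, $\chi(W)/\varepsilon^2\Rightarrow\kappa^2\eta^2/2$. By (13), (19) and Fatou's lemma the means converge too, so these variables are uniformly integrable. The conditional mean of $\chi(W)$ given the first group is $\chi(W_1)+\mathbf E_{\mathbf Q}W_2\ge\chi(W_1)$, and similarly for the second group. Hence the $\chi(W_j)/\varepsilon^2$ are uniformly integrable as well. Lemma 2 now gives, for each fixed $h$,
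$$\lim_{K\to\infty}\limsup_{n\to\infty}\varepsilon^{-2}\,\mathbf E\bigl[\mathcal L(Z-t,W-\varepsilon h);|W|\ge K\varepsilon\bigr]=0.\tag{21}$$

*Step 2: the conditional law in the limit.* Define
$$\widehat N(\theta)=\frac1{2\pi}\int\mathbf E\exp\{(i\tau-1)(\zeta^\circ-t^\circ_\alpha)+i\theta\eta\}\,d\tau .\tag{22}$$
Up to a constant factor, the modulus of the integrand is
$$\exp\Bigl\{-\iint[1-\cos(\tau z+\theta\omega)]e^{-z}z^{-2}dz\,\mu(du)\Bigr\}.\tag{23}$$
Restricting the integral to $1\le|\tau|z\le2$ and $|u|\le2$ bounds (23) by $e^{-c|\tau|}$ whenever $|\tau|\ge C(1+\theta^2)$. The first two $\theta$-derivatives of the characteristic exponent are $O(1+|\tau|+|\theta|)$. So (22) may be differentiated twice under the integral sign.

The function $\widehat N$ is positive definite, since it is the limit as $h\downarrow0$ of
$$\mathbf E\bigl[e^{t^\circ_\alpha-\zeta^\circ}h^{-1}p((\zeta^\circ-t^\circ_\alpha)/h)\,e^{i\theta\eta}\bigr].$$
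Hence it is the Fourier transform of a finite measure $N$ with finite moments $N_0,N_1,N_2$. Here $N_0=f(t^\circ_\alpha)>0$.

*Step 3: local limit.* We use the standard smoothing argument of [16, Section 10.2]. Let $G_0>0$ be continuous and integrable, with compactly supported Fourier transform. For $G(z)=G_0(z)e^{i\theta'z}$,
$$\frac\Lambda\varepsilon\,\mathbf E_{\mathbf Q}\Bigl[G\Bigl(\frac{Z-t}\varepsilon\Bigr)e^{i\theta W/\varepsilon}\Bigr]=\frac\Lambda{2\pi}\int\widehat G(\varepsilon\tau)\,\mathbf E_{\mathbf Q}e^{i\tau(Z-t)+i\theta W/\varepsilon}d\tau,\tag{24}$$
where $\widehat G(\tau)=\int G(z)e^{-i\tau z}dz$. For large $n$ only $|\tau|\le b^2$ contributes.

Apply Lemma 1 with $I=\{k:|u_k|\le2\}$ and $\theta_k=\theta d_k/\varepsilon$. On $A_k$ we have $|d_k|/\varepsilon\le b^4e^{-b^2/3}$. On $B_k$, the bound $|g-1|\le C(|R_k-b|+b^{-3})$ and (6) give $|d_k|/\varepsilon\le C|\tau|^{-1}\log(2|\tau|)$. So the integrand in (24) is $O(e^{-c|\tau|})$ for $|\tau|\ge\tau_0(\theta)$.

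By (20) and dominated convergence, (24) tends to $\widehat G(0)\widehat N(\kappa\theta)$. Apply the continuity theorem, divide by $G_0$, and recall that $d\mathbf P=\Lambda e^{Z-t}d\mathbf Q$. We find that the measures
$$\varepsilon^{-1}\mathbf P\{(Z-t)/\varepsilon\in dz,\ W/\varepsilon\in dw\}$$
converge vaguely to the product of Lebesgue measure and the image of $N$ under $w\mapsto\kappa w$.

The function $\mathcal L$ is homogeneous of degree one, continuous off $z=0$, and zero for $|z|>|w|$. It satisfies $\int\mathcal L(z,w)\,dz=w^2/2$. Together with (21), this yields
$$\varepsilon^{-2}\,\mathbf E\mathcal L(Z-t,W-\varepsilon h)\to\frac12\int(\kappa w-h)^2N(dw).$$
Both sides are convex in $h$, and the limit tends to infinity with $|h|$. So the minima converge, and (12) gives
$$\frac{\Delta(g)}{\varepsilon^2}\to\frac{\kappa^2}2\Bigl(N_2-\frac{N_1^2}{N_0}\Bigr).\tag{25}$$

*Step 4: the constant.* In this step write $t=t^\circ_\alpha$. For $\operatorname{Re}q=1$, put $l=\log q+\gamma$ and $L(q)=\mathbf Ee^{-q\zeta^\circ}$. By (18), $L=e^{q(l-1)}$ and $L'=lL$. We have
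$$\iint\omega\,(e^{-qz}-e^{-z})z^{-2}dz\,\mu(du)=\frac a2(l^2-\gamma^2),$$
$$\iint\omega^2e^{-qz}z^{-2}dz\,\mu(du)=\frac{a^2(l^2+\pi^2/6)+1-a^2}q.$$
These are the first two cumulants of $\eta$ under the weight $e^{-q\zeta^\circ}/L(q)$. Replace $\eta$ by $\eta+a\gamma^2/2$, which does not change the right-hand side of (25). With the notation
$$\langle h\rangle=\frac1{2\pi i}\int_{\operatorname{Re}q=1}e^{qt}h(q)L(q)\,dq,$$
differentiation of (22) gives
$$N_1=\frac a2\langle l^2\rangle,\qquad N_2=\frac{a^2}4\langle l^4+4l^2/q\rangle+\Bigl(\frac{a^2\pi^2}6+1-a^2\Bigr)\langle1/q\rangle .$$

Put $M_0=1-\alpha$ and $M_j=\mathbf E(t-\zeta^\circ)_+^j$ for $j=1,2$. Laplace inversion gives $\langle1\rangle=f(t)$ and $\langle q^{-j-1}\rangle=M_j/j!$. Integration by parts gives $\langle h'+lh\rangle=-t\langle h\rangle$. Applying this rule repeatedly, we obtain
$$\langle l^2\rangle=t^2f(t)-M_0,\qquad\langle l/q\rangle=M_1-tM_0,\qquad\langle l/q^2\rangle=M_2-tM_1,$$
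$$\langle l^2/q\rangle=M_2-M_1-2tM_1+t^2M_0,\qquad\langle l^4+3l^2/q\rangle=t^2\langle l^2\rangle+2t\langle l/q\rangle .$$
Hence $\langle l^4+4l^2/q\rangle=t^4f(t)-2t^2M_0+M_2-M_1$, and
$$N_2-\frac{N_1^2}{N_0}=a^2D_\alpha+(1-a^2)(1-\alpha)=\lim\frac J{v^2}.\tag{26}$$

It remains to show that $D_\alpha>0$. Take $a=1$, so that $\mu$ is the point mass at zero. Van der Corput's lemma bounds $|\int e^{i\Theta}|$ over an interval by $C(\min|\Theta''|)^{-1/2}$. Apply it to $\Theta=\tau z+\theta z\log z$ on $[z_0,2z_0]$, where $z_0=C_1/|\theta|$ and $C_1$ is a large constant. It gives $|\int_{z_0}^{2z_0}\cos\Theta\,dz|\le z_0/2$.

So for large $|\theta|$, (23) is at most $e^{-c|\theta|}$ uniformly in $\tau$. Combined with the bound in Step 2, this shows that $\widehat N(\theta)\to0$. Thus $N$ is not a point mass, and $D_\alpha>0$ by (26). The lemma now follows from (25) and (26). ∎

**Proof of Theorem 2.** It suffices to consider sequences $x=x_n$ that are bounded or satisfy $|x|\to\infty$. In the first case, use (11) and Lemma 5 with $\lambda_1=1$. In the second, (17) and (2) give $\rho_{\phi^\circ}(b+x)=o(J/b^3)$, because $J\asymp1+V=o(b^2)$. In this case $x^2p(x)\to0$ as well. ∎

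**Proof of Theorem 3.** Apply (11) with $c_j=\lambda_j/\nu_j$, and evaluate the right-hand side by Lemma 5. Since $\nu_j\ge p(x_j)$,
$$\lambda_1\tilde\rho_\phi(x_1)+\lambda_2\tilde\rho_\phi(x_2)\ge\lambda_1x_1^2+\lambda_2x_2^2-\kappa^2-o(1)=\lambda_1\lambda_2(x_1-x_2)^2-o(1).$$
Suppose that $\tilde\rho_\phi(x_j)\to r_j<\infty$ along a subsequence. Then $(x_1-x_2)^2\le r_1/\lambda_2+r_2/\lambda_1$. The infimum of the right-hand side over the weights is $(\sqrt{r_1}+\sqrt{r_2})^2$, which proves (3).

Taking $x_{1,2}=\pm\sqrt2$ in (3) gives $\mathcal R\ge(1-o(1))Jp(\sqrt2)/b^3$. Since $\max_xx^2p(x)=2p(\sqrt2)$, Theorem 2 shows that $\phi^\circ$ attains this bound. With $b\sim\sqrt{2H}$ we obtain (4).

Finally, if $\sup_s\rho_\phi(s)\sim\mathcal R$, then $\tilde\rho_\phi(\pm\sqrt2)\le2+o(1)$. Apply (3) to $x$ and to whichever of $\pm\sqrt2$ is farther from it. This gives $\liminf\sqrt{\tilde\rho_\phi(x)}\ge|x|$. ∎

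**Proof of Theorem 4.** Take $v=b$ and $m_k=m(u_k)$. Let $g=\sum_j\lambda_jp_{b+x_{j,n}}$ be a finite convex combination with $x_{j,n}\to x_j$, and put $\psi=\sum_j\lambda_j\psi_{x_j}$. On $\Gamma_k$ we have $R_k-b=u_k+o(1)$. By Lemma 4, the centered pair $(Z,Z_g)$ converges in law to $(\zeta[m],\zeta[\psi])$.

Decompose the centered $Z_g$ as $Z_g^{\rm d}+Z_g^{\rm r}$, as in (8). The first term is bounded in $L^2$. The second satisfies $0\le Z_g^{\rm r}\le\bar mZ^{\rm r}$, and $Z^{\rm r}\le C+|Z^{\rm d}|$ on $\{Z\le t\}$. So for each fixed centered $u$, the first integrand in (12) is bounded in $L^2$, and its mean converges. By convexity the minima converge too:
$$\Delta(g)\to\mathbf E\bigl[\zeta[\psi];\zeta[m]\le t_m\bigr]-\mathbf E\bigl[\zeta[\psi];\zeta[\psi]\le t_\psi\bigr],$$
where $t_m$ and $t_\psi$ are the upper $\alpha$-quantiles of $\zeta[m]$ and $\zeta[\psi]$.

Put $\bar\psi=\int\psi\,d\mu$. By (18), $\zeta[\psi]$ has the law of $\bar\psi\zeta^\circ-\operatorname{Ent}(\psi)$, and $\zeta'=\zeta[m]+\operatorname{Ent}(m)$ has the law of $\zeta^\circ$. Apply (18) to $qm+h\psi$ and differentiate at $h=0$. For $q>0$ this gives
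$$\mathbf E\,\zeta[\psi]e^{-q\zeta'}=-L(q)\int\psi(\log q+\gamma+\log m)\,d\mu=\mathbf E\Bigl(\bar\psi\zeta'-\int\psi\log m\,d\mu\Bigr)e^{-q\zeta'}.$$
By uniqueness of Laplace transforms, $\mathbf E(\zeta[\psi]\mid\zeta')=\bar\psi\zeta'-\int\psi\log m\,d\mu$. Therefore
$$\Delta(g)\to(1-\alpha)\Bigl[\operatorname{Ent}(\psi)-\int\psi\log m\,d\mu\Bigr].\tag{27}$$
This proves (5) for bounded $x$.

For $K\ge1$ and large $n$, (16) and parts (a) and (b) of Lemma 3 give
$$b\rho_{\phi_m}(b+x)\le CK^2e^{-(|x|-4K)_+^2/4}+Cb^{-2}\sum_k\bar\pi_k\ell_k^2\mathbf 1\{|\ell_k|>Kb\}+Cb^{-3}.$$
By (2), the left-hand side tends to zero along any sequence with $|x|\to\infty$. So does $\mathcal K(x,m)$. Hence (5) is uniform, and $\limsup b\mathcal R\le(1-\alpha)\mathcal C(\mu)$.

For the lower bound, set $\psi_{\pm\infty}=0$. For a probability measure $\lambda$ on $[-\infty,\infty]$, put
$$\psi_\lambda=\int\psi_x\,\lambda(dx),\qquad\mathcal I(\lambda)=\int\operatorname{Ent}(\psi_x)\,\lambda(dx)-\operatorname{Ent}(\psi_\lambda).$$
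By (11) and (27), $\liminf b\mathcal R\ge(1-\alpha)\mathcal I(\lambda)$ whenever $\lambda$ has finite support in $\mathbb R$. By dominated convergence $\mathcal I$ is weakly continuous, so the inequality holds for all $\lambda$. Next,
$$\int\mathcal K(x,m)\,\lambda(dx)=\mathcal I(\lambda)+\Bigl[\operatorname{Ent}(\psi_\lambda)-\int\psi_\lambda\log m\,d\mu\Bigr].$$
The bracket is nonnegative, and it is at most $h$ when $m\propto\psi_\lambda+h$. So the infimum of the left-hand side over $\mathcal M$ is $\mathcal I(\lambda)$.

The left-hand side is convex in $m$. It is affine and continuous in $\lambda$, which ranges over a compact convex set. Under these conditions Fan's minimax theorem [17] allows the maximum and the infimum to be interchanged. Thus
$$\mathcal C(\mu)=\max_\lambda\mathcal I(\lambda),$$
which proves the asymptotics of $\mathcal R$. Since $\psi_0$ and $\psi_1$ are not proportional on the support of $\mu$, the uniform measure on $\{0,1\}$ has $\mathcal I(\lambda)>0$. Hence $\mathcal C(\mu)>0$.

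Finally, suppose that $\mathcal C(\mu)=\max_x\operatorname{Ent}(\psi_x)$. Then a maximizing $\lambda$ is concentrated on the maximizers of $\operatorname{Ent}(\psi_x)$, and $\operatorname{Ent}(\psi_\lambda)=0$. The function $x\mapsto\operatorname{Ent}(\psi_x)$ is positive, real analytic and vanishes at infinity, so it has finitely many maximizers. Thus $\psi_\lambda$ is a finite Gaussian mixture that equals a positive constant on the support of $\mu$. Such a mixture takes each positive value only finitely many times, so the support of $\mu$ is finite. ∎

**Proof of the Remark.** Apply Lemma 4 with $v=b$, so that $\mu$ is the point mass at zero. The acceptance region of the MAP test becomes, in the limit, $A^*=\{\max_iz_i\le z^*\}$ with $e^{-1/z^*}=1-\alpha$. On the acceptance region all $X_k$ are bounded, so the centered $Z_{p_{b+x}}$ is bounded in $L^2$ there. As in the preceding proof,
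$$b\rho_{\phi^*}(b+x)\to p(x)\bigl(\mathbf E[\zeta^\circ;A^*]-\mathbf E[\zeta^\circ;\zeta^\circ\le t^\circ_\alpha]\bigr).$$
The two events have equal probability, and they differ because $\zeta^\circ$ is unbounded above on $A^*$. So the limit is positive. ∎
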